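\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{\sc Theorem}
\newtheorem{cor}[thm]{\sc Corollary}
\newtheorem{prop}[thm]{\sc Proposition}
\newtheorem{lemma}[thm]{\sc Lemma}
\def\eps{\varepsilon}\def\wh{\widehat}\def\wt{\widetilde}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\TT{\mathbb T}\def\ZZ{\mathbb Z}
\def\CC{\mathbb C}\def\HH{\mathbb H}\def\FF{\mathbb F}\def\GG{\mathbb G}
\def\F{\mathcal F}\def\G{\mathcal G}\def\D{\mathcal D}\def\A{\mathcal A}
\def\R{\mathcal R}\def\1{\mathbf 1}
\newcommand{\nm}[2][L]{\|#2\|_{[#1]}}

\begin{document}

\noindent{\LARGE A Law of Large Numbers and the Detection Boundary\\[3pt]
for Asymptotic Total Variation Tests}

\bigskip\noindent
The asymptotic total variation statistic $\TT_n$ is the largest sum of absolute
increments of the empirical copula process over $L_n$ disjoint boxes. We determine its
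size when $L_n\to\infty$ and $L_n=o(n/\log^4n)$. It is of exact order $\sqrt{L_n}$ in
every dimension. In the bivariate case, $\TT_n/\sqrt{L_n}$ converges to a universal
constant, the same for all regular copulas and for simple and composite hypotheses. The
nonparametric bootstrap recovers this constant if $L_n\ll\sqrt n$, and overshoots it by
a factor of at least $\sqrt3$ if $L_n\gg\sqrt n$. For $L_n\le n^a$, $a<1/4$, we also
find the detection boundary of the exactly calibrated test. In the distance defined by
$L_n$ boxes it is $\sqrt{L_n/n}$, against $L_n/\sqrt n$ for the Kolmogorov--Smirnov test.

\medskip\noindent
{\it Keywords:} Bootstrap, copula, detection boundary, disjoint boxes, goodness-of-fit
test, metric entropy.
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

This paper studies the size and the power of the asymptotic total variation (ATV) test
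of Fermanian, Radulovi\'c and Wegkamp (2015). We observe $n$ independent copies of a
random vector in $\mathbb R^d$, $d\ge2$, with unknown continuous margins, and we test
the hypothesis ${\rm H}_0$ that its copula is $C$. Let $\CC_n$ be the empirical copula
and $\ZZ_n=\sqrt n(\CC_n-C)$. For a function $\phi$ on $[0,1]^d$, write $\phi(B)$ for
its increment over the box $B=\prod_j(a_j,b_j]$, and set
\begin{equation}
\nm{\phi}=\sup\sum_k|\phi(B_k)|,
\end{equation}
the supremum being over all families of at most $L$ disjoint boxes. The ATV statistic is
\[ \TT_n=\nm[L_n]{\ZZ_n},\qquad L_n\to\infty .\]

Fermanian et al. (2015) proved that the bootstrap approximates the law of $\TT_n$ in the
bounded Lipschitz distance when $L_n$ is of order $(\log n)^\gamma$, $\gamma<1$. Their
theorem does not describe the law that is being approximated. They bound $\TT_n$ by
$O_p(L_n)$. This bound cannot show any advantage over the Kolmogorov--Smirnov (KS) or
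Cram\'er--von Mises (CvM) tests, and their evidence for such an advantage is numerical.

Related statistics are better understood. For a fixed partition into $L$ equiprobable
cells and known margins, the sum of absolute increments is asymptotic to
$\sqrt{2L/\pi}$ (Beirlant et al., 1994). In computer science, $\nm{\cdot}$ is known as
the multidimensional $\A_k$ distance; see Diakonikolas et al. (2024). The
Vapnik--Chervonenkis inequality bounds the ordinary empirical process in this norm by
$O_p(\sqrt{L\log L})$. In the plane, the logarithm can be removed with the binary space
partitions of Paterson and Yao (1992), but these may have superlinear size when $d\ge3$.
The couplings of Chernozhukov et al. (2016) replace a supremum over a growing class by
a Gaussian supremum, whose size remains to be found. Separation rates are known for
other procedures, such as those of Gayraud and Tribouley (2011) for smooth copula
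densities and of Diakonikolas et al. (2019) for histograms. We know of no limit theorem
for $\TT_n$, and of no detection boundary for the ATV test.

We provide both. Two obstacles come from the fact that the boxes may have any shape.
First, there are about $(\log L)^{d-1}$ essentially different shapes of volume $1/L$,
which suggests an unbounded entropy per box. We show that disjointness removes this
factor in every dimension, by the counting method of Kleitman and Winston (1982).
Second, packings by long thin boxes can be almost as good as packings by nearly cubic
ones. The usual passage from uniform to general densities (Beardwood et al., 1959) cuts
the cube into small cubes, and it would cut all these boxes. In the plane we replace it
by a partition adapted to the packing. Thin boxes are also the reason why the bootstrap
fails beyond $L_n=\sqrt n$.

Section 2 states the law of large numbers and its bootstrap counterpart. Section 3
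covers parametric hypotheses, and Section 4 gives the detection boundary. The proofs
are in Section 5, and the appendix contains a version of Lindeberg's principle.

\section{The Size of the Asymptotic Total Variation Statistic}

{\sc Notations.}
Let $\F_L$ be the class of functions $f=\sum_k\pm\1_{B_k}$ built on at most $L$ disjoint
boxes, including $f=0$. With $\phi(f)=\sum_k\pm\phi(B_k)$, we have
$\nm{\phi}=\sup_{f\in\F_L}\phi(f)$. Measures are identified with their distribution
functions. We write $|B|$ for volume, $\|f\|_p$ for the Lebesgue $L^p$ norm,
$\bar u=u(1-u)$, and $C_j$, $C_{ij}$ for the partial derivatives of $C$. Let $\CC_n^*$
be the empirical copula of $n$ draws with replacement from the sample, and put
\[ \ZZ_n^*=\sqrt n(\CC_n^*-\CC_n),\qquad \TT_n^*=\nm[L_n]{\ZZ_n^*}.\]
Probability statements about $\TT_n^*$ refer to the sample and the resampling jointly.
Finally, let $W_0$ be standard Gaussian white noise on $[0,1]^d$, and define
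\begin{equation}\label{kappa}
m(L)=\EE\nm{W_0},\qquad \kappa_d=\sup_{L\ge1}\frac{m(L)}{\sqrt L}.
\end{equation}

\noindent{\sc Assumptions.}
\begin{itemize}
\item[(C1)] $C$ has a density $c$ that is positive and continuously differentiable on
$(0,1)^d$. Moreover, $\|c\|_p<\infty$ for some $1<p<\infty$, and
$\int\bar u_j^{1/3}|\partial_jc(u)|\,du<\infty$ for every $j$.
\item[(C2)] $C_j$ exists and is continuous on $\{u\in[0,1]^d:0<u_j<1\}$. Likewise
$C_{ij}$ exists and is continuous where $0<u_i,u_j<1$, and
$|C_{ij}(u)|\le K(\bar u_i\bar u_j)^{-1/2}$ there.
\item[(C3)] $L_n\to\infty$ and $L_n(\log n)^4/n\to0$.
\end{itemize}

\noindent{\sc Remark.}
Conditions (C1) and (C2) hold if $c$ is positive and continuously differentiable on the
closed cube, as for the independence and Frank copulas. They also allow unbounded
densities. Omelka et al. (2009) verify (C2) for the bivariate Clayton, Gumbel, Gaussian
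and Student copulas; see also Segers (2012). For these copulas, $c$ is bounded by a
negative power of $\prod_l\bar u_l$, and differentiation gives
$\bar u_j|\partial_j\log c|\le K\sum_l|\log\bar u_l|$. Since the margins are uniform,
H\"older's inequality yields (C1).

\begin{thm}\label{LLN}
For every $d\ge2$, we have $0<\kappa_d<\infty$ and $m(L)/\sqrt L\to\kappa_d$. Under
${\rm H}_0$ and conditions (C1)--(C3), the following statements hold.
\begin{itemize}
\item[(a)] There is a finite $\bar\kappa$, depending only on $d$, $p$ and $\|c\|_p$,
such that
\[ \kappa_d-o_p(1)\le \TT_n/\sqrt{L_n}\le\bar\kappa+o_p(1).\]
\item[(b)] If $d=2$, or if $C$ is the independence copula, then
\[ \TT_n/\sqrt{L_n}\longrightarrow\kappa_d\quad\text{in probability}.\]
\item[(c)] The convergence in (b) holds for every $d$ and $C$ if the boxes in $\TT_n$
are required to have diameter at most $\eta_n$, where $\eta_n\to0$ and
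$L_n\eta_n^d\to\infty$.
\end{itemize}
\end{thm}

Since $\TT_n\le2\sqrt n$, the range (C3) is optimal up to the logarithmic factor. The
bootstrap has a much shorter range.

\begin{thm}\label{boot}
Assume ${\rm H}_0$ and (C1)--(C3).
\begin{itemize}
\item[(a)] If $L_n/\sqrt n\to0$, then $\TT_n^*/\TT_n\to1$ in probability.
\item[(b)] If $L_n/\sqrt n\to\infty$, then
$\TT_n^*/\sqrt{L_n}\ge\sqrt3\,\kappa_d-o_p(1)$. In the cases of Theorem \ref{LLN}(b),
it follows that $\TT_n^*/\TT_n\ge\sqrt3-o_p(1)$, and the bootstrap $p$-value tends to
one in probability.
\end{itemize}
\end{thm}

\noindent{\sc Remark.}
The factor $\sqrt3$ has a simple origin. Resampling moves the normalized ranks by about
$n^{-1/2}$. On a box much thinner than this, $\CC_n^*$ and $\CC_n$ count different
observations, so that their variances add. The variance of $\CC_n^*$ is twice that of
$\CC_n$ because of the ties.

\medskip
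The next result locates the fluctuations of $\TT_n$ up to a logarithmic factor.

\begin{prop}\label{fluct}
Assume ${\rm H}_0$, (C1)--(C3), and $L_n\le n^a$ for some $a<1/4$. Then
$\TT_n-b_n=O_p(1)$ for some constants $b_n$, and
\[ \sup_q\PP\{|\TT_n-q|\le\delta_n\}\to0
\quad\text{whenever}\quad \delta_n(\log L_n)^{(d-1)/2}\to0 .\]
\end{prop}

\noindent{\sc Remark.}
We do not obtain the value of $\kappa_d$, nor a limit law for the fluctuations. We also
do not know whether the restriction on the diameters in Theorem \ref{LLN}(c) is needed
when $d\ge3$.

\section{Parametric hypothesis}

Suppose now that $C=C_{\theta_0}$ belongs to a family $\{C_\theta\}$ with densities
$c_\theta$. Given an estimator $\wh\theta$ and its bootstrap version $\wh\theta^*$,
Fermanian et al. (2015) use
\[
\wh\TT_n=\sqrt n\nm[L_n]{\CC_n-C_{\wh\theta}},\qquad
\wh\TT_n^*=\nm[L_n]{\ZZ_n^*-\sqrt n(C_{\wh\theta^*}-C_{\wh\theta})}.
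\]
These differ from $\TT_n$ and $\TT_n^*$ by at most
$\sqrt n\|c_{\wh\theta}-c_{\theta_0}\|_1$ and
$\sqrt n\|c_{\wh\theta^*}-c_{\wh\theta}\|_1$, respectively. This proves the following.

\begin{cor}
If $\|c_{\wh\theta}-c_{\theta_0}\|_1=o_p(\sqrt{L_n/n})$, then Theorem \ref{LLN} holds
for $\wh\TT_n$. If also $\|c_{\wh\theta^*}-c_{\wh\theta}\|_1=o_p(\sqrt{L_n/n})$, then
Theorem \ref{boot} holds for $\wh\TT_n$ and $\wh\TT_n^*$.
\end{cor}

Any $\sqrt n$-consistent estimator satisfies the first condition if
$\theta\mapsto c_\theta$ is Lipschitz in $L^1$. In the bivariate case we thus obtain a
test that needs neither the bootstrap nor the value of $\kappa_2$. Let $\TT_n^0$ be the
statistic for independence, computed from one uniform random permutation. Then
$\wh\TT_n/\TT_n^0\to1$ in probability under the null hypothesis, whatever the family and
the parameter. For fixed $\eps>0$, the test that rejects when
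$\wh\TT_n>(1+\eps)\TT_n^0$ has a vanishing error of the first kind. It is consistent
against every copula at positive uniform distance from the family, because $\wh\TT_n$
is then of order $\sqrt n$.

\section{Application to the Power of the Test}

We return to the simple hypothesis. Let $\PP_D$ denote probability when the true copula
is $D$. Fix $\alpha\in(0,1)$, and let $q_n$ be the $(1-\alpha)$-quantile of $\TT_n$
under $\PP_C$. In the cases of Theorem \ref{LLN}(b) we take $\bar\kappa=\kappa_d$.

\begin{thm}\label{power}
Assume (C1)--(C3).
\begin{itemize}
\item[(a)] Let $t>\bar\kappa$. Then $\PP_D\{\TT_n>q_n\}\to1$, uniformly over all copulas
$D$ such that $\nm[L_n]{D-C}\ge t\sqrt{L_n/n}$.
\end{itemize}
Assume in addition that $L_n\le n^a$ for some $a<1/4$.
\begin{itemize}
\item[(b)] There are $t>0$ and copulas $D_n$, with $\nm[L_n]{D_n-C}=t\sqrt{L_n/n}$ for
large $n$, such that
\[ \sup_q\big[\PP_{D_n}\{\TT_n>q\}-\PP_C\{\TT_n>q\}\big]\to0 .\]
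\item[(c)] For every positive sequence $\rho_n=o(L_n/\sqrt n)$, there are copulas $D_n$,
with $\nm[L_n]{D_n-C}=\rho_n$ for large $n$, under which $\ZZ_n$ has the same weak limit
in $\ell^\infty([0,1]^d)$ as under ${\rm H}_0$.
\end{itemize}
\end{thm}

Part (a) needs no regularity of $D$. By (a) and (b), the detection boundary of the ATV
test is of exact order $\sqrt{L_n/n}$, and no other deterministic critical values
improve it. By (c), the KS and CvM tests have trivial power against some alternatives at
any distance $o(L_n/\sqrt n)$. This order is exact for the KS test, because
$\nm{\phi}\le2^dL\|\phi\|_\infty$. The ATV test therefore gains precisely a factor of
order $\sqrt{L_n}$ over the KS test.

\medskip\noindent{\sc Remark.}
Part (b) does not follow from Theorem \ref{LLN}. By Proposition \ref{fluct}, any shift
of $\TT_n$ that tends to infinity is detected. The alternatives in (b) contribute a
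signal whose norm is of order $\sqrt{L_n}$, and yet they raise $\TT_n$ by less than its
fluctuations. This is a limitation of the statistic. For histograms and known margins,
the test of Diakonikolas et al. (2019) detects distances of order $L_n^{1/4}/\sqrt n$, up
to logarithms.

\section{Proofs}

All statistics depend on ranks only, so we assume that the observations
$U_1,\ldots,U_n$ have uniform margins. We write $L=L_n$. The letter $K$ denotes
constants that do not depend on $n$ or $L$. We often use Gaussian concentration: a
supremum of Gaussian variables with bounded variances has sub-Gaussian deviations from
its mean. In particular, the largest deviation among $N\ge2$ such suprema has
expectation at most $K\sqrt{\log N}$.

\subsection{\sc Proof of preliminary results}

For $V=2^s$, let $\D_V$ be the set of dyadic boxes of volume $1/V$ in $(0,1]^d$. Such a
box has sides $2^{-j_1},\ldots,2^{-j_d}$ with $\sum_lj_l=s$, and we call $j$ its shape.
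There are at most $V(s+1)^{d-1}$ such boxes. Planar dyadic packings were counted by
Coffman et al. (2001). The next lemma holds in every dimension.

\begin{lemma}\label{count}
The number of families of at most $L$ disjoint members of $\D_V$ is at most $e^{KV}$ if
$V\le L$, and at most $e^{KL\log(eV/L)}$ if $V>L$. Here $K$ depends only on $d$.
\end{lemma}

\begin{proof}
We first claim that, if $\A\subset\D_V$ has at least $\lambda V$ members, then some
$R\in\A$ meets at least $\lambda^3/K$ members of $\A$. Indeed,
\[
\sum_{R,R'\in\A}|R\cap R'|=\int\Big(\sum_{R\in\A}\1_R\Big)^2\ge(\#\A/V)^2 .
\]
Hence, for some $R\in\A$, the numbers $x_{R'}=|R\cap R'|/|R|$ satisfy
$\sum_{R'\in\A}x_{R'}\ge\lambda$. Let $j$ be the shape of $R$. Exactly $2^h$ boxes of
shape $j'$ meet $R$, where $h=\frac12\sum_l|j_l-j'_l|$, and each has $x_{R'}=2^{-h}$.
Therefore
\[ \sum_{R'\in\D_V}x_{R'}^{3/2}\le\sum_{j'}2^{-\sum_l|j_l-j_l'|/4}\le K .\]
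H\"older's inequality gives $\lambda\le K\,\#\{R'\in\A:x_{R'}>0\}^{1/3}$, as claimed.

We now encode a disjoint family by the algorithm of Kleitman and Winston (1982). Put
$\lambda_0=\lceil V/L\rceil$ and start with $\A=\D_V$. While $\#\A>\lambda_0V$, select
the member $R$ of $\A$ that meets the most members of $\A$, breaking ties by a fixed
order, and ask whether it belongs to the family. If not, remove $R$ from $\A$. If so,
remove all members that meet $R$. The answers determine the final set $\A$, which
contains the rest of the family.

For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\ldots$, consider the steps at which
$\lambda V<\#\A\le2\lambda V$. There are at most $2\lambda V$ of them. By the claim, at
most $KV/\lambda^2$ receive a positive answer. The positions of these answers can be
chosen in at most $\exp\{KV\lambda^{-2}\log(e\lambda)\}$ ways. The product over
$\lambda$ is at most $\exp(KV/\lambda_0)\le\exp\{K\min(V,L)\}$. It remains to choose at
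most $L$ boxes among at most $\lambda_0V$. This can be done in at most $2^V$ ways if
$V\le L$, and at most $(2eV^2/L^2)^L$ ways otherwise.
\end{proof}

Every box contains a dyadic box whose sides are at least a quarter of its own. We fix
one and call it the \emph{core} of the box.

\begin{lemma}\label{entropy}
(i) For $0<\eps\le1$, the class $\F_L$ contains an $\eps$-net for $\|\cdot\|_1$ with at
most $\exp\{KL\log^2(e/\eps)\}$ elements. The net lies in the linear span of the
indicators of $\D_V$, for some $V\le KL/\eps^{d+1}$.

(ii) Let $X$ be a centered separable Gaussian process on $\F_L$ with $X(0)=0$. Suppose
that the standard deviation $\varrho(f,g)$ of $X(f)-X(g)$ is at most
$K_0\|f-g\|_1^\beta$, with $\beta>0$. Then $\EE\sup_f|X(f)|\le K\sqrt L$ and, for
$0<\sigma\le1$,
\[ \EE\sup_{\varrho(f,g)\le\sigma}|X(f)-X(g)|\le K\sigma\log(e/\sigma)\sqrt L ,\]
where $K$ depends only on $d$, $K_0$ and $\beta$.
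\end{lemma}

\begin{proof}
Let $\eps$ be a power of $1/2$. Given $f$, delete its boxes of volume less than
$\eps/L$. Shrink each side of each remaining box to the grid whose mesh is $\eps$ times
the corresponding side of its core. This changes $f$ by at most $(2d+1)\eps$ in $L^1$,
and the result lies in the stated span. The cores are disjoint and have volumes $1/V$
with $V\le4^dL/\eps$. By Lemma \ref{count}, applied to each volume, the logarithm of the
number of families of cores is at most
\[
\sum_{2^s\le L}K2^s+\sum_{L<2^s\le4^dL/\eps}KL\log(e2^s/L)\le KL\log^2(e/\eps).
\]
Given its core, a shrunken box and its sign can be chosen in at most $(K/\eps)^{2d}$
ways. Rescaling $\eps$ gives (i). Dudley's entropy bound then gives (ii).
\end{proof}

Next we linearize the empirical copula. Let $\HH_n$ be the empirical distribution
function and $\FF_n(x)=(\FF_{n,1}(x_1),\ldots,\FF_{n,d}(x_d))$ the vector of its margins.
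Let $\FF_n^-$ be the vector of quantile functions, with $\FF_{n,j}^-(0)=0$. A star
denotes the bootstrap versions. Put
\[
\wt\ZZ_n(x)=\sqrt n\Big\{\HH_n(x)-C(x)-\sum_jC_j(x)(\FF_{n,j}(x_j)-x_j)\Big\},
\]
where the $j$th term is zero if $x_j\in\{0,1\}$. Define $\wt\ZZ_n^+$ in the same way
from $\HH_n^*$ and $\FF_n^*$, still centered at $C$.

A coordinatewise nondecreasing map $\Psi$ of the cube acts on boxes through their
corners and preserves disjointness. It thus sends $f\in\F_L$ to some $\Psi f\in\F_L$,
and
\begin{equation}\label{warp}
(\phi\circ\Psi)(f)=\phi(\Psi f),\qquad
\|\Psi f-\Psi'f\|_1\le2dL\|\Psi-\Psi'\|_\infty .
\end{equation}
This allows us to avoid the remainder of order $n^{-1/4}$ in the representation of Stute
(1984) and Segers (2012). Set $r_n=n^{-1/2}\log n$, and note that $Lr_n=o(\sqrt L)$.

Bernstein's inequality and a union bound, applied to the sample and then conditionally
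to the resample, show that with probability tending to one
\begin{equation}\label{omega}
\big|F(I)-|I|\big|\le K\Big(\sqrt{|I|\log n/n}+\log n/n\Big)
\end{equation}
for all intervals $I\subset[0,1]$ and all $F\in\{\FF_{n,j},\FF^*_{n,j}:j\le d\}$. This
is uniform in the true copula, since only the margins are involved.

\begin{lemma}\label{linear}
Assume (C2). On the event \eqref{omega}, uniformly on the cube,
\[
\ZZ_n\circ\FF_n=\wt\ZZ_n+O(r_n),\quad
\ZZ_n=\wt\ZZ_n\circ\FF_n^-+O(r_n),\quad
\sqrt n(\CC_n^*-C)=\wt\ZZ_n^+\circ\FF_n^{*-}+O(r_n).
\]
Moreover, $\wt\ZZ_n$ and $\wt\ZZ_n^+$ vary by $O(r_n)$ over cubes of side $1/n$, and
\begin{equation}\label{Tlin}
\TT_n=\nm{\wt\ZZ_n}+O(Lr_n).
\end{equation}
\end{lemma}

\begin{proof}
Expand $C(\FF_n(x))$ about $x$. Coordinates with $\bar x_j\le K_1\log n/n$ move by
$O(\log n/n)$. Since $C$ is Lipschitz, we may leave them at $x_j$ and omit their linear
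terms. If $K_1$ is large, every other coordinate moves by at most
$K(\bar x_j\log n/n)^{1/2}\le\bar x_j/2$. By (C2), the second-order remainder is then
$O(\log n/n)$. Thus
\[ \sqrt n\{\HH_n(x)-C(\FF_n(x))\}=\wt\ZZ_n(x)+O(r_n),\]
and likewise for the resample. Now $\CC_n\circ\FF_n=\HH_n$ and
$\CC_n=\HH_n\circ\FF_n^-$, and each margin puts mass $O(\log n/n)$ on an interval of
length $1/n$. This gives the three expansions and the oscillation bound. The first two
expansions and \eqref{warp} give \eqref{Tlin}.
\end{proof}

For bounded $f$, let $P_jf(x)=\EE_C[f(U)\mid U_j=x_j]$ and $Af=\Lambda f-\Gamma f$, where
\[
\Lambda f=f-\sum_jP_jf+(d-1)\int f\,dC,\qquad
\Gamma f(x)=\sum_j\int f(u)\,\partial_jc(u)\,(\1\{x_j\le u_j\}-u_j)\,du .
\]
Integrate the $j$th term of $\wt\ZZ_n$ by parts in $x_j$, on each box. This gives
\begin{equation}\label{iid}
\wt\ZZ_n(f)=n^{-1/2}\sum_iAf(U_i),\qquad
\wt\ZZ_n^+(f)=n^{-1/2}\sum_iM_i\,Af(U_i),
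\end{equation}
where the $M_i$ are the multinomial bootstrap weights. For $|f|\le1$,
\[
|Af(x)|\le E(x):=2d+\sum_j\int|\partial_jc(u)|\,|\1\{x_j\le u_j\}-u_j|\,du .
\]
By Minkowski's inequality and (C1), $\EE[E(U_1)^3]\le K$ under every copula. Also, $E$
is bounded on $[1/4,3/4]^d$.

Drawing a Poisson$(n)$ number of times instead of $n$ times produces independent
Poisson$(1)$ weights $\xi_i$, with $\EE\sum_i|\xi_i-M_i|\le\sqrt n$. The weights are
independent of the sample. Hence we may replace $M_i$ by $\xi_i$ in \eqref{iid}, with an
error $O_p(1)$ that is uniform in $f\in\F_L$.

Let $W(g)=W_0(g\sqrt c)$, a white noise of intensity $C$. The Gaussian counterpart of
$\wt\ZZ_n$ is $\GG(f)=W(Af)$. Its variance is bounded over $|f|\le1$. The process
$W(\Gamma f)$ is a sum of integrals of $f\,\partial_jc$ times Brownian bridges. So, for
every Borel set $\Sigma$,
\begin{equation}\label{gamma}
\EE\sup_{|f|\le\1_\Sigma}|W(\Gamma f)|
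\le\sum_j\int_\Sigma\bar u_j^{1/2}|\partial_jc|\le K .
\end{equation}
The operator $\Lambda$ has norm at most $2d$ on $L^2(C)$. By H\"older's inequality,
Lemma \ref{entropy}(ii) applies to $W(f)$ and $W(\Lambda f)$ with $\beta=(1-1/p)/2$.
Therefore
\begin{equation}\label{mod}
\EE\nm{\GG}\le\bar\kappa\sqrt L+K,\qquad
\EE\sup_{f,g\in\F_L,\ \|f-g\|_1\le\eps}|\GG(f)-\GG(g)|\le K\eps^{\beta/2}\sqrt L+K .
\end{equation}

\begin{lemma}\label{transfer}
Assume ${\rm H}_0$ and (C1)--(C3).
\begin{itemize}
\item[(i)] For any deterministic $\G\subset\F_L$, the suprema over $\G$ of $\wt\ZZ_n$
and of $\wt\ZZ_n^+-\wt\ZZ_n$ both equal $\EE\sup_\G\GG+o_p(\sqrt L)$.
\item[(ii)] If $\eps_n\to0$, then $\wt\ZZ_n^+(f)-\wt\ZZ_n^+(g)=o_p(\sqrt L)$, uniformly
over $f,g\in\F_L$ with $\|f-g\|_1\le\eps_n$.
\item[(iii)] If $L\le n^a$ with $a<1/4$, and $\delta=(\log L)^{-d}$, then
$\PP\{\TT_n>q+\delta\}\le\PP\{\nm{\GG}>q\}+o(1)$ uniformly in $q$. The same holds with
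$\TT_n$ and $\nm{\GG}$ exchanged.
\end{itemize}
\end{lemma}

\begin{proof}
If $x$ and $y$ differ in one coordinate and $\bar x_j\le\bar y_j$, then (C2) and
$0\le C_j\le1$ give $\bar x_j^{1/2}|C_j(x)-C_j(y)|\le K\|x-y\|_\infty^{1/2}$. Hence the
increments of $x\mapsto\GG(\1_{(0,x]})$ have variance at most $K\|x-y\|_\infty$, and its
modulus of continuity at $1/n$ has expectation $O(r_n)$. By this fact and Lemma
\ref{linear}, rounding all corners down to multiples of $1/n$ changes each process by
$O_p(Lr_n)$. After rounding, at most $e^{KL\log n}$ functions, or pairs of functions,
remain.

We apply Lemma \ref{lind} of the appendix to \eqref{iid}, with Poisson weights. Note
that $\EE(\xi_i-1)^2=1$ and $\EE\xi_i^2=2$. At precision $\delta$, the error in that
lemma is $K(L\log n)^2/(\delta^3\sqrt n)$. By (C3) it tends to zero for
$\delta=\eps\sqrt L$ and any fixed $\eps>0$. Gaussian concentration then gives (i), and
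\eqref{mod} gives (ii). The error also tends to zero in case (iii), where
$Lr_n=o(\delta)$.
\end{proof}

\subsection{\sc Proof of Theorem \ref{LLN}}

\emph{The constant.}
Lemma \ref{entropy} shows that $\kappa_d<\infty$. Consider a white noise on a box whose
intensity is a positive product density of total mass $w$. A monotone change of each
coordinate turns it into $\sqrt w\,W_0$. Its expected norm with $l$ boxes is therefore
\begin{equation}\label{scale}
\sqrt w\,m(l)\le\kappa_d\sqrt{wl}.
\end{equation}
Cutting the cube into $k$ equal slabs gives $m(kl)\ge\sqrt k\,m(l)$. Since $m$ is
nondecreasing, $\liminf m(L)/\sqrt L\ge m(l)/\sqrt l$ for every $l$. Thus
$m(L)/\sqrt L\to\kappa_d$.

By \eqref{Tlin} and Lemma \ref{transfer}(i), it remains to evaluate $\EE\nm{\GG}$. The
same reduction works in part (c), with $\eta_n$ replaced by $\eta_n/2$ for the lower
bound and by $2\eta_n$ for the upper bound. Indeed, $\FF_n$ and $\FF_n^-$ change
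diameters by $O_p(n^{-1/2})=o_p(\eta_n)$. The upper bound in (a) is \eqref{mod}.

\medskip\noindent\emph{Reduction to a checkerboard copula.}
Fix $\eps>0$. Let $c'$ be obtained by averaging $c$ over the cells of the grid of mesh
$1/k$. It is a positive copula density with $\|c'\|_p\le\|c\|_p$. Define $C'$, $P_j'$,
$\Lambda'$ and $W'(g)=W_0(g\sqrt{c'})$ from $c'$. For $|f|\le1$ we have
$\|P_jf-P_j'f\|_1\le\|c-c'\|_1$. So $W(\Lambda f)-W'(\Lambda'f)$ has variance at most
$K\|c-c'\|_1$, which tends to zero as $k\to\infty$. By Lemma \ref{entropy}(ii) and
\eqref{gamma}, we can fix $k$ such that
\begin{equation}\label{checker}
\EE\sup_{f\in\F_L}|\GG(f)-W'(\Lambda'f)|\le\eps\sqrt L+K .
\end{equation}

\noindent\emph{Lower bound.}
Let $m_r(l)$ be defined like $m(l)$, with corners restricted to the grid of mesh $1/r$.
Then $m_r(l)\to m(l)$ as $r\to\infty$. Fix an integer $\ell$, and then $r$, so large that
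\[ m_r(\lfloor\ell z\rfloor)\ge(\kappa_d-\eps)\sqrt{\ell z}\]
for each of the finitely many values $z$ of $c'$. Let $N_1,\ldots,N_d$ be multiples of
$k$ with $(1-o(1))L\le\ell\prod_jN_j\le L$. Divide the $j$th axis into $N_j$ equal
intervals. On each of the resulting blocks $Q$, the density $c'$ equals a constant
$z_Q$.

Let $\G$ consist of the functions that use at most $\lfloor\ell z_Q\rfloor$ disjoint
boxes inside each block $Q$, with corners on the subdivision of $Q$ into $r^d$ congruent
parts. Since $\sum_Qz_Q=\prod_jN_j$, we have $\G\subset\F_L$. The supremum over $\G$
splits over the blocks, so
\begin{equation}\label{blocks}
\EE\sup_\G W'=\sum_Q\sqrt{z_Q|Q|}\;m_r(\lfloor\ell z_Q\rfloor)
\ge(\kappa_d-\eps)\Big(\ell\prod_jN_j\Big)^{1/2}\sum_QC'(Q),
\end{equation}
and the last sum equals one. For $f\in\G$, the function $P_j'f$ lies in the unit ball of
a fixed space of step functions of dimension $rN_j$. Hence
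\begin{equation}\label{marg}
\EE\sup_{f\in\G}|W'(P_j'f)|\le\sqrt{rN_j}.
\end{equation}
Take $N_1=\cdots=N_d$. Then \eqref{marg} is $o(\sqrt L)$, and the blocks have diameter
$O(L^{-1/d})$. As $\eps$ is arbitrary, \eqref{checker}--\eqref{marg} prove the lower
bounds in (a), (b) and (c).

\medskip\noindent\emph{Upper bound.}
Let $H_j$ be the space of square integrable functions of $u_j$ with mean zero on each
interval of the grid of mesh $1/k$. These spaces are mutually orthogonal in $L^2(C')$.
Moreover, $P_j'$ differs from the projection onto $H_j$ by an operator of finite rank.
So $\Lambda'$ is an orthogonal projection plus an operator of finite rank. Projecting a
white noise amounts to taking a conditional expectation. Jensen's inequality thus gives
\[ \EE\sup_fW'(\Lambda'f)\le\EE\sup_fW'(f)+O(1)\]
over any subclass of $\F_L$, and it suffices to bound the right side. For the
independence copula, \eqref{kappa} completes the proof.

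Fix a finite collection of partitions of the cube into boxes on which $c'$ is a product
density. Call $f\in\F_L$ \emph{adapted} if, for one of these partitions, each box of $f$
lies inside a single part. Suppose that the part $Q$ contains $l_Q$ boxes. Apply
\eqref{scale} and Gaussian concentration to all parts and all $l\le L$. By the
Cauchy--Schwarz inequality, every adapted $f$ satisfies
\begin{equation}\label{adapted}
W'(f)\le\sum_Q\kappa_d\sqrt{C'(Q)\,l_Q}+\Delta\le\kappa_d\sqrt L+\Delta ,
\end{equation}
where $\Delta$ does not depend on $f$ and $\EE\Delta=O(\sqrt{\log L})$.

In part (c), the boxes that cross the grid of mesh $1/k$ have total volume $O(\eta_n)$.
By Lemma \ref{entropy}(ii), deleting them costs $o(\sqrt L)$ in expectation. What remains
is adapted to that grid, which proves (c).

Finally, let $d=2$, with no restriction on the boxes. Fix an integer $J\ge4$ and put
$h_i=J^{-2i}/k$ for $1\le i\le J$. The ranges $(h_i/J,Jh_i]$ are disjoint. Given
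$f\in\F_L$, we can therefore choose $h=h_i$ so that the boxes having a side length in
$(h/J,Jh]$ have total area at most $2/J$. We modify $f$ in three steps, using the grid of
mesh $h$.
\begin{enumerate}
\item Delete the boxes with a side length in $(h/J,Jh]$. Every remaining side is either
short (at most $h/J$) or long (more than $Jh$).
\item Delete the boxes with a short side that is not contained in one grid interval.
They lie within $h/J$ of the grid lines, so their area is at most $4/J$.
\item Shrink every long side to the grid. This removes an area of at most $4/J$.
\end{enumerate}
The $L^1$ change is at most $10/J$. By Lemma \ref{entropy}(ii), it costs at most
$KJ^{-\beta/2}\sqrt L$ in expectation, uniformly in $f$. At most $h_J^{-2}$ boxes have two
long sides. They contribute $O(1)$, and we delete them too.

Three kinds of boxes remain. Some lie inside one cell. Horizontal boxes lie in one row
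and cross from left to right every cell that they meet. Vertical boxes are defined
likewise. No cell meets both a horizontal and a vertical box, because these two boxes
would intersect. Partition the square into the maximal horizontal runs of cells met by
horizontal boxes, the maximal vertical runs of cells met by vertical boxes, and the
remaining single cells. Every box lies in one part. On each part, $c'$ depends on at
most one coordinate, so it is a product density. The number of possible partitions
depends only on $J$ and $k$. Hence \eqref{adapted} applies, and
\[ \limsup_{L\to\infty}\EE\nm{W'}/\sqrt L\le\kappa_2+KJ^{-\beta/2}.\]
Let $J\to\infty$ and then $\eps\to0$. \qed

\subsection{\sc Proof of Theorem \ref{boot}}

Put $\Psi=\FF_n^{*-}\circ\FF_n$. Lemma \ref{linear} gives, uniformly on the cube,
\begin{equation}\label{bootlin}
\ZZ_n^*=\wt\ZZ_n^+\circ\FF_n^{*-}-\wt\ZZ_n\circ\FF_n^-+O_p(r_n),\qquad
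\ZZ_n^*\circ\FF_n=\wt\ZZ_n^+\circ\Psi-\wt\ZZ_n+O_p(r_n).
\end{equation}
The maps $\FF_n^{*-}$, $\FF_n^-$ and $\Psi$ are within $O_p(n^{-1/2})$ of the identity.

Suppose that $L=o(\sqrt n)$. By \eqref{warp} and Lemma \ref{transfer}(ii), we may replace
$\FF_n^{*-}$ by $\FF_n^-$, and $\Psi$ by the identity, at a cost of $o_p(\sqrt L)$ in the
norm $\nm{\cdot}$. The first formula in \eqref{bootlin} then bounds $\TT_n^*$ from above
and the second from below, so that
\[ \TT_n^*=\nm{\wt\ZZ_n^+-\wt\ZZ_n}+o_p(\sqrt L).\]
Lemma \ref{transfer}(i) and Theorem \ref{LLN}(a) give part (a).

Now suppose that $L/\sqrt n\to\infty$. Fix a small $\eps>0$, and take $c'$, $k$, $\ell$,
$r$ and $\G$ as in the proof of the lower bound above, but with thin blocks. Let
$N_2=\cdots=N_d$ be a constant, so large that $rN_1\le\eps^2L$. Then $N_1$ is of order
$L$, and $\log\#\G=O(L)$.

We first approximate the random map $\Psi_1$ within a small deterministic set. Choose
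knots among the points $i/N_1$, including $0$ and $1$, with gaps of order
$b=(\log n)^2/L$. Let $\mathcal H$ be the set of increasing bijections $\psi$ of $[0,1]$
with the following properties.
\begin{itemize}
\item $\psi$ is linear between knots, with slopes in $[1-\eps,1+\eps]$, and its values at
the knots are multiples of $1/n$.
\item All but $\eps N_1$ of the intervals $I=((i-1)/N_1,i/N_1]$ are \emph{good}. This
means that $I$ and $\psi(I)$ are disjoint and lie in the same interval of the grid of
mesh $1/k$.
\end{itemize}
Then $\log\#\mathcal H\le Kb^{-1}\log n=o(L)$. On the event \eqref{omega},
\[
\Psi_1(x)-x=\{\FF_{n,1}(x)-x\}-\{\FF_{n,1}^*(\Psi_1(x))-\Psi_1(x)\}+O(\log n/n),
\]
and $\Psi_1$ increases by $O(b)$ between consecutive knots. Hence $\Psi_1(x)-x$ varies
between consecutive knots by $O(\sqrt{b\log n/n})$, which is $o(1/L)$ by (C3). Round
$\Psi_1$ at the knots, set the value at $1$ equal to $1$, and interpolate. This gives a
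map $\psi$ with the first property and with $\|\psi-\Psi_1\|_\infty=o(1/L)$.

The same display shows that
$\sqrt n(\Psi_1(x)-x)=-\sqrt n(\FF_{n,1}^*-\FF_{n,1})(x)+o_p(1)$ uniformly in $x$. This
process converges weakly to a Brownian bridge, whose zero set has measure zero. Since
$1/N_1=o(n^{-1/2})$, the proportion of good intervals tends to one in probability. Thus
$\psi\in\mathcal H$ with probability tending to one.

Let $\psi$ act on the first coordinate only. The boxes of $f\in\G$ have width $O(1/L)$,
so
\[
\|\Psi f-\psi f\|_1\le KL\|\Psi_1-\psi\|_\infty+K\max_{j\ge2}\sup_x|\Psi_j(x)-x|=o_p(1).
\]
By \eqref{bootlin} and Lemma \ref{transfer}(ii),
\[
\TT_n^*\ge\min_{\psi\in\mathcal H}\max_{f\in\G}
\{\wt\ZZ_n^+(\psi f)-\wt\ZZ_n(f)\}-o_p(\sqrt L).
\]
With Poisson weights, the process in braces has summands
$(\xi_i-1)A(\psi f)(U_i)+A(\psi f-f)(U_i)$. By Lemma \ref{lind}, we may replace it by
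$\GG^\circ(\psi f)+\GG(\psi f)-\GG(f)$, where a circle denotes an independent copy. Since
$\log\#\mathcal H=o(L)$, Gaussian concentration reduces the problem to a lower bound on
the expected maximum, uniformly in a fixed $\psi\in\mathcal H$.

Apply \eqref{checker} and \eqref{marg} to each of the three terms. For $\psi f$, the
dimension in \eqref{marg} increases by at most $k$. At a cost of $K\eps\sqrt L+O(1)$,
with $K$ independent of $\eps$, we are left with
\[ W'^{\circ}(\psi f)+W'(\psi f)-W'(f).\]
On a block $Q$ over a good interval, these three terms are independent. Their sum is a
white noise of constant intensity at least $(3-2\eps)z_Q$. Such blocks have total
$C'$-mass at least $1-\eps$, and on the other blocks we take $f=0$. As in
\eqref{blocks}, the expected maximum is at least
\[ \sqrt{3-2\eps}\,(1-\eps)(\kappa_d-\eps)(1-o(1))\sqrt L .\]
Letting $\eps\to0$ proves the lower bound in (b). In the cases of Theorem \ref{LLN}(b),
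it implies $\PP\{\TT_n^*>\TT_n\}\to1$. This probability is the expectation of the
bootstrap $p$-value. \qed

\subsection{\sc Proof of Proposition \ref{fluct}}

Tightness, with $b_n=\EE\nm{\GG}$, follows from Lemma \ref{transfer}(iii) and Gaussian
concentration. By the same lemma, it remains to show that
\begin{equation}\label{anti}
\sup_q\PP\big\{\big|\nm{\GG}-q\big|\le\delta\big\}\to0
\quad\text{if}\quad\delta(\log L)^{(d-1)/2}\to0 .
\end{equation}
We use the perturbation method of Chatterjee (2019). Let $S$ be the linear span of the
$\eps$-net of Lemma \ref{entropy}. For fixed $\eps$, its dimension is at most
$KL(\log L)^{d-1}$. Let $\Pi$ be the orthogonal projection of $L^2(C)$ onto $A(S)$, and
put $\GG_1(f)=W(\Pi Af)$.

If $f'$ is a point of the net nearest to $f$, then
$(\GG-\GG_1)(f)=W((I-\Pi)A(f-f'))$. By Jensen's inequality and \eqref{mod}, we can fix
$\eps$ such that $\EE\nm{\GG-\GG_1}\le\kappa_d\sqrt L/4$ for large $L$. We also know that
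$\nm{\GG}\ge(\kappa_d-o_p(1))\sqrt L$. So, with probability tending to one, for all $s>0$,
\[
\nm{\GG+s\GG_1}\ge(1+s)\nm{\GG}-s\nm{\GG-\GG_1}\ge\nm{\GG}+s\kappa_d\sqrt L/2 .
\]
The process $\GG+s\GG_1$ is obtained by multiplying at most $\dim S$ independent standard
normal coordinates of $W$ by $1+s$. By Pinsker's inequality, its law is within
$Ks\sqrt{\dim S}$ of that of $\GG$ in total variation. With
$s=5\delta/(\kappa_d\sqrt L)$, we get
\[
\PP\{\nm{\GG}\ge q-\delta\}\le\PP\{\nm{\GG}>q+\delta\}+K\delta(\log L)^{(d-1)/2}+o(1),
\]
uniformly in $q$. This is \eqref{anti}. \qed

\subsection{\sc Proof of Theorem \ref{power}}

For part (b), we need to know that each box is worth a fixed multiple of $L^{-1/2}$.

\begin{lemma}\label{price}
There are constants $K_1,K_2>0$ such that, with probability tending to one,
\[ \nm[L-l]{\GG}\le\nm{\GG}-\frac{l-K_1}{K_2\sqrt L}\qquad\text{for all }0\le l\le L .\]
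\end{lemma}

\begin{proof}
By \eqref{mod} and concentration, we can fix $\eps\in(0,1)$ such that, with probability
tending to one, $\GG(f)\le\kappa_d\sqrt L/3$ for all $f\in\F_L$ with $\|f\|_1\le3\eps$,
and $\nm{\GG}\ge2\kappa_d\sqrt L/3$. Let $Q_0=(\eps/(2d),1-\eps/(2d)]^d$, and let $V$ be
the smallest power of two that is at least $4^dL/\eps$.

Consider the families $\R$ of at least $4^{-d}\eps V$ disjoint members of $\D_V$ inside
$Q_0$. By Lemma \ref{count}, there are at most $e^{KV}$ of them. Divide each side of each
$R\in\R$ into $r$ equal parts, which produces $r^d$ boxes $R'$. On $Q_0$, the density is
bounded above and below and has bounded derivatives. Hence
\[
\|P_j\1_{R'}\|_{L^2(C)}^2\le KC(R')/r,\qquad \|\Gamma\1_{R'}\|_{L^2(C)}\le K|R'| .
\]
For large $r$, it follows that $\GG(R')$ has variance at least $|R'|/K$. So
$\sum_{R'}|\GG(R')|$ has mean at least $\sqrt{r^dV}/K$, with $K$ independent of $r$. This
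sum is a maximum of variables $\GG(f)$ with $|f|\le1$. By concentration, with probability
tending to one, it is within $K\sqrt V$ of its mean for all $\R$ simultaneously, and also
$\nm[V]{\GG}\le K\sqrt V$. We can therefore fix $r$ so that, with probability tending to
one,
\begin{equation}\label{gain}
\sum_{R\in\R}\Big\{\sum_{R'\subset R}|\GG(R')|-|\GG(R)|\Big\}\ge\sqrt V
\qquad\text{for every }\R .
\end{equation}

We work on these events. If $\nm[L-l]{\GG}\le\kappa_d\sqrt L/3$, the assertion holds for
any $K_2\ge3/\kappa_d$. Otherwise, take any $f\in\F_{L-l}$ with
$\GG(f)>\kappa_d\sqrt L/3$. Its boxes have total volume more than $3\eps$. Intersect them
with $Q_0$ and keep the intersections of volume at least $\eps/L$. These have total volume
at least $\eps$. Slicing their cores along the first axis into members of $\D_V$ gives one
of the families $\R$.

The sum \eqref{gain} has at most $V$ terms, all nonnegative. So, for $i\le V$, we can
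select at most $i$ slices whose terms add up to at least $i/\sqrt V$. On each part $R'$
of a selected slice, replace $f$ by the sign of $\GG(R')$. This raises $\GG(f)$ by at
least $i/\sqrt V$. It requires at most $K_1i$ additional boxes, with $K_1=r^d+2d+1$,
because a box with a sub-box removed is a union of at most $2d$ disjoint boxes. Take
$i=\lfloor l/K_1\rfloor$, and recall that $L\le V\le KL$.
\end{proof}

\noindent\emph{Part (a).}
The function $Af-f$ is a sum of functions of one coordinate, and $\int Af\,dC=0$. Under
any copula $D$, formula \eqref{iid} therefore shows that $\wt\ZZ_n(f)$ has mean
$\sqrt n(D-C)(f)$ and variance at most $K$. Choose $f\in\F_L$ for which this mean is at
least $\sqrt n\nm{D-C}-1$. By \eqref{Tlin},
\[ \TT_n\ge\sqrt n\nm{D-C}-o_p(\sqrt L),\]
uniformly in $D$. Theorem \ref{LLN} gives $q_n\le(\bar\kappa+o(1))\sqrt L$, and (a)
follows.

\medskip\noindent\emph{The alternatives.}
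Let $c_*$ be the minimum of $c$ on $[1/4,3/4]^d$. Take an interval $I\subset(1/4,3/4]$ of
small length $v$, and put $\Sigma=I\times(0,1]^{d-1}$. By averaging, we can place $I$ so
that the sum of integrals in \eqref{gamma} is at most $Kv$. Let $L'$ be the largest even
integer not exceeding $L/2$. Let $g_1$ take the values $\pm1$ alternately on $L'$ equal
subintervals of $I$. Let $g_2$ equal $1$ and $-1$ on the two boxes obtained by halving
$(1/4,3/4]^{d-1}$. Both functions vanish elsewhere. Then
\[ c(u)+c_*\,g_1(u_1)\,g_2(u_2,\ldots,u_d)\]
is the density of a copula $D_n$, and $\nm{D_n-C}=2^{1-d}c_*v$. Choose $v$ so that this
distance equals $t\sqrt{L/n}$. The signal $\nu=\sqrt n(D_n-C)$ satisfies
\begin{equation}\label{signal}
|\nu(I'\times B')|\le\sqrt n\,c_*\,(v/L')\,|B'|\le K_3\,t\,|B'|/\sqrt L
\end{equation}
for every interval $I'$ and every box $B'\subset(0,1]^{d-1}$.

To obtain a sample from $D_n$, take a sample from $C$ and redraw the observations that
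fall in $I\times(1/4,3/4]^{d-1}$ from the conditional law of $D_n$ on this set. Let
$\wt\ZZ_n'$ and $\TT_n'$ be computed from the new sample. In \eqref{iid}, the differences
between the new and the old summands are bounded by $K$ and have variance at most $Kv$.
Round the corners as in Lemma \ref{transfer}, and use Bernstein's inequality and a union
bound. For $l=1$ and for $l=L$, this gives
\begin{equation}\label{couple}
\nm[l]{\wt\ZZ_n'-\wt\ZZ_n-\nu}=O_p\big(\sqrt{lv\log n}+lr_n\big).
\end{equation}

\noindent\emph{Part (c).}
Here $t=t_n=o(\sqrt L)$ and $v=o(n^{-1/4})$. By \eqref{signal} and \eqref{couple} with
$l=1$, we have $\|\wt\ZZ_n'-\wt\ZZ_n\|_\infty=o_p(1)$. Under (C2), $\wt\ZZ_n$ converges
weakly to the continuous limit of the empirical copula process (Segers, 2012). The second
expansion in Lemma \ref{linear} completes the proof.

\medskip\noindent\emph{Part (b).}
Take $t=1/(K_2K_3)$ and $\delta=(\log L)^{-d}$. Then $\sqrt{Lv}\le Kn^{-1/16}$, so the
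error in \eqref{couple} is $o_p(\delta)$. The proof of Lemma \ref{transfer}(iii), with the
shift $\nu$ in Lemma \ref{lind}, gives
\begin{equation}\label{alt}
\PP\{\TT_n'>q\}\le\PP\{\nm{\GG+\nu}>q-\delta\}+o(1),
\end{equation}
uniformly in $q$. Let $\Delta$ be the supremum of $\GG(f)$ over the $f\in\F_L$ supported
in $\Sigma$. Since $C(\Sigma)=v$, Lemma \ref{entropy}(ii) and \eqref{gamma} give
$\EE\Delta\le K\sqrt{Lv}\log n=o(\delta)$.

Let $f\in\F_L$ have exactly $l$ boxes inside $\Sigma$. By \eqref{signal}, these contribute
at most $K_3tl/\sqrt L$ to $\nu(f)$. Any other box that meets $\Sigma$ straddles an
endpoint of $I$. The boxes that straddle a given endpoint have disjoint cross-sections
$B'$, so they contribute at most $K_3t/\sqrt L$ in total. By Lemma \ref{price}, with
probability tending to one, every $f$ satisfies
\[
(\GG+\nu)(f)\le\nm[L-l]{\GG}+\Delta+\frac{l+2}{K_2\sqrt L}
\le\nm{\GG}+\Delta+\frac{K_1+2}{K_2\sqrt L}\le\nm{\GG}+\delta .
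\]
We combine this with \eqref{alt}, then \eqref{anti}, and then Lemma \ref{transfer}(iii).
Uniformly in $q$,
\[
\PP\{\TT_n'>q\}\le\PP\{\nm{\GG}>q-2\delta\}+o(1)
\le\PP\{\nm{\GG}>q+\delta\}+o(1)\le\PP_C\{\TT_n>q\}+o(1).
\]
This proves (b). \qed

\appendix
\section{}

The following lemma uses the smooth maximum in Lindeberg's method, as do Chatterjee (2005)
and Chernozhukov et al. (2016). We prove the form that we need.

\begin{lemma}\label{lind}
Let $Y_1,Y_2,\ldots$ be independent copies of a centered random array $(Y(a,b))$ with at
most $N$ entries, $N\ge3$, such that $\EE\|Y\|_\infty^3\le K_0$. Let
$S_n=n^{-1/2}\sum_{i\le n}Y_i$, and let $S$ be centered Gaussian with the same covariance.
For a deterministic array $\nu$, put $M(y)=\min_a\max_b\{y(a,b)+\nu(a,b)\}$. Then, for all
$q$ and all $\delta>0$,
\[
\PP\{M(S_n)>q+\delta\}\le\PP\{M(S)>q\}+\frac{KK_0(\log N)^2}{\delta^3\sqrt n},
\]
with $K$ absolute. The same holds with $S_n$ and $S$ exchanged.
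\end{lemma}

\begin{proof}
Replace $\max_by_b$ by $\tau^{-1}\log\sum_be^{\tau y_b}$, with $\tau=4\log N/\delta$, and
treat the minimum likewise. This changes $M$ by at most $\delta/4$. For $k\le3$, the $k$th
derivative of a smooth maximum has norm at most $K\tau^{k-1}$ as a multilinear form on
$\ell^\infty$. By the chain rule, the same holds for the smoothed $M$. Compose it with a
smooth step that rises from $0$ at $q+\delta/4$ to $1$ at $q+3\delta/4$. The resulting
function $\Phi$ satisfies
\[ \1\{M>q+\delta\}\le\Phi\le\1\{M>q\},\]
and its third derivative has norm at most $K(\log N)^2/\delta^3$.

The arrays $Y_1$ and $(Y_1+Y_2)/\sqrt2$ have the same first two moments. Replacing the
summands one at a time and using Taylor's formula, we obtain
\[ |\EE\Phi(S_n)-\EE\Phi(S_{2n})|\le KK_0(\log N)^2/(\delta^3\sqrt n).\]
Sum this bound along $n,2n,4n,\ldots$, and use the central limit theorem in the fixed
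dimension of the array.
\end{proof}

\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Beardwood, J., Halton, J. H. and Hammersley, J. M. (1959). The shortest path through
many points. \emph{Proc. Cambridge Philos. Soc.} 55.
\item Beirlant, J., Gy\"orfi, L. and Lugosi, G. (1994). On the asymptotic normality of the
$L_1$- and $L_2$-errors in histogram density estimation. \emph{Canad. J. Statist.} 22.
\item Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
\item Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random
variables. \emph{Ann. Probab.} 47.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2016). Empirical and multiplier
bootstraps for suprema of empirical processes of increasing complexity, and related
Gaussian couplings. \emph{Stochastic Process. Appl.} 126.
\item Coffman, E. G., Lueker, G. S., Spencer, J. and Winkler, P. M. (2001). Packing random
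rectangles. \emph{Probab. Theory Related Fields} 120.
\item Diakonikolas, I., Kane, D. M. and Liu, S. (2024). Testing closeness of multivariate
distributions via Ramsey theory. \emph{Proc. STOC}. arXiv:2311.13154.
\item Diakonikolas, I., Kane, D. M. and Peebles, J. (2019). Testing identity of
multidimensional histograms. \emph{Proc. COLT}. arXiv:1804.03636.
\item Fermanian, J.-D., Radulovi\'c, D. and Wegkamp, M. (2015). Asymptotic total variation
tests for copulas. \emph{Bernoulli} 21. arXiv:1203.1243.
\item Gayraud, G. and Tribouley, K. (2011). A goodness-of-fit test for copula densities.
\emph{TEST} 20. arXiv:0902.4842.
\item Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles.
\emph{Discrete Math.} 41.
\item Omelka, M., Gijbels, I. and Veraverbeke, N. (2009). Improved kernel estimation of
copulas: weak convergence and goodness-of-fit testing. \emph{Ann. Statist.} 37.
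\item Paterson, M. S. and Yao, F. F. (1992). Optimal binary space partitions for orthogonal
objects. \emph{J. Algorithms} 13.
\item Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive
smoothness assumptions. \emph{Bernoulli} 18.
\item Stute, W. (1984). The oscillation behavior of empirical processes: the multivariate
case. \emph{Ann. Probab.} 12.
\end{description}

\end{document}
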